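# Cauchy Majorants: A Short Convergence Proof for Pivoted Cholesky Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gardner, Pleiss, Bindel, Weinberger and Wilson showed that, for univariate RBF kernels, the convergence factor of conjugate gradients falls exponentially with the rank of a pivoted Cholesky preconditioner. We give a short algebraic proof of their theorem. Comparing the exponential series with the geometric series places the kernel matrix below a Cauchy matrix in the semidefinite order. Cholesky steps preserve this order, and on the Cauchy matrix they have a closed form. The proof needs no eigenvalue decay, polynomial approximation, Fourier analysis or reproducing kernel theory. It gives explicit constants, and it holds for every exponent and every pivoting rule.

## 1 Introduction

Large Gaussian process (GP) models are commonly trained with conjugate gradients (CG), and a few steps of the pivoted Cholesky algorithm are a standard preconditioner. Gardner et al. [4] support this choice with a theorem: for a univariate RBF kernel on $n$ points, a preconditioner of rank $k$ makes the CG convergence factor at most a constant times $ne^{-bk}$, for some $b>0$.

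The difficulty lies in showing that the Cholesky residual is small. The existing arguments turn this into a problem about approximating smooth functions. In this paper we work with the elimination itself, and run it simultaneously on the kernel matrix and on a dominating matrix whose residual can be written down. Our contributions are as follows.

1. We prove the theorem of [4] in full. The residual bound uses the minimum of a quadratic, one polynomial identity, and the series for $e^z$ and $1/(1-z)$. The only result quoted in the proof is the textbook error bound for CG, which [4] also quotes.

2. We obtain a stronger statement from the same proof. Every $b>0$ is admissible, the pivots may be chosen in any way, and the constants are explicit.

3. We show that the comparison also gives a factorial bound on the residual, and that it extends to univariate stationary kernels with exponentially decaying spectral density.

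## 2 Related Work

**Eigenvalue decay** drives the original proof. Gardner et al. [4] expand the Gaussian in Chebyshev polynomials, estimate a tail of modified Bessel functions, and deduce that the eigenvalues of the kernel matrix decay super-exponentially. They then invoke a theorem of Harbrecht et al. [7], which passes from eigenvalues to the greedy Cholesky residual at the cost of a factor $4^k$. Wenger et al. [14] rely on the same theorem. Gilles [5] recently replaced this step by a short determinant argument, after which one must still estimate the singular values or sampled determinants of the kernel.

**Polynomial interpolation** gives the simplest earlier route that we know, and is the closest work. A diagonal entry of the Cholesky residual is a noise-free conditional variance. Yarotsky [15, Eq. (22)] bounds such variances for arbitrary nodes by interpolating $x\mapsto e^{\mathrm{i}\omega x}$ and integrating the squared remainder against the spectral density. Karvonen [9] and Karvonen and Oates [10, Theorem 3.1] instead interpolate functions in the reproducing kernel Hilbert space (RKHS). These bounds are not stated for preconditioners, but they imply the theorem of [4] by the argument of Appendix A. In particular, factorial decay for arbitrary nodes is already known. Section 6 compares the proofs.

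**Cauchy matrices and Schur complements** supply our tools, all of which are classical. Monotonicity of the Schur complement belongs to the theory of shorted operators [1], and a related monotonicity is used to analyze random pivoting in [2]. The closed form for elimination on Cauchy matrices underlies fast structured solvers [6, 8]. It is the matrix counterpart of the use of Blaschke products in approximating analytic functions [3, 13]. The power series expansion of the RBF kernel is also standard [12]. What we add is the use of a Cauchy matrix as a majorant throughout the elimination, which we have not seen applied to this problem.

## 3 Background

**Notation.** The inputs $x_1,\dots,x_n$ lie in a real interval of length $D>0$ and need not be distinct. The RBF kernel matrix with output scale $s>0$ and lengthscale $\ell>0$ is
$$K_{jl}=s\exp\left(-\frac{(x_j-x_l)^2}{2\ell^2}\right).$$
We put $r=D^2/\ell^2$ and $\widehat K=K+\sigma^2I$, where $\sigma>0$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. We write $\|\mathbf v\|_A^2=\mathbf v^\top A\mathbf v$, and $\mathbf e_q$ is the $q$th coordinate vector. Arithmetic is exact.

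**The pivoted Cholesky decomposition** repeats the elimination step
$$S_q(A)=A-\frac{A\mathbf e_q\mathbf e_q^\top A}{A_{qq}},\qquad A_{qq}>0. \tag{1}$$
Its residuals are $E_0=K$ and $E_m=S_{q_m}(E_{m-1})$, where $q_1,q_2,\dots$ are the *pivots*. The first $k$ subtracted terms sum to $L_kL_k^\top$, so $E_k=K-L_kL_k^\top$. The usual rule pivots on the largest diagonal entry, but we allow any positive one. If a residual vanishes, the algorithm stops and all later residuals are taken to be zero, so that they satisfy our lemmas trivially. The preconditioner is $\widehat P_k=L_kL_k^\top+\sigma^2I$.

**Preconditioned conjugate gradients** enters only through the following standard estimate.

**Observation 1** (CG error bound [11, Sections 6.11.3 and 9.2]). *Let $A$ and $P$ be symmetric positive definite, and let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $P^{-1/2}AP^{-1/2}$. The iterates $\mathbf u_p$ of CG for $A\mathbf u^*=\mathbf y$, preconditioned by $P$, satisfy*
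$$\|\mathbf u^*-\mathbf u_p\|_A\le 2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{p}\|\mathbf u^*-\mathbf u_0\|_A .$$

## 4 Bounding the residual through matrix comparison

We need two properties of the step (1) and one property of the kernel.

**Elimination preserves order.** Minimizing a quadratic in $\tau$ gives
$$\mathbf v^\top S_q(A)\,\mathbf v=\min_{\tau\in\mathbb R}\,(\mathbf v+\tau\mathbf e_q)^\top A\,(\mathbf v+\tau\mathbf e_q).$$
Hence, if $0\preceq A\preceq B$ and $A_{qq}>0$, then $B_{qq}>0$ and
$$0\preceq S_q(A)\preceq S_q(B). \tag{2}$$

**Elimination preserves Cauchy structure.** Fix $t_1,\dots,t_n\in(-1,1)$. For $\mathbf g\in\mathbb R^n$, define the (scaled) *Cauchy matrix*
$$C(\mathbf g)_{jl}=\frac{g_jg_l}{1-t_jt_l}.$$
Clearing denominators verifies that
$$\frac1{1-t_jt_l}-\frac{1-t_q^2}{(1-t_jt_q)(1-t_lt_q)}=\frac{t_j-t_q}{1-t_jt_q}\cdot\frac1{1-t_jt_l}\cdot\frac{t_l-t_q}{1-t_lt_q}.$$
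Multiplied by $g_jg_l$, this says that whenever $g_q\ne0$,
$$S_q\big(C(\mathbf g)\big)=C(\mathbf g'),\qquad g_j'=g_j\,\frac{t_j-t_q}{1-t_jt_q}. \tag{3}$$

**Observation 2** (Comparison). *Suppose that $0\preceq K\preceq M\,C(\mathbf g)$ with $M>0$, and that $t_i=0$. Then, for any pivots $q_1,\dots,q_k$,*
$$E_k\succeq0\qquad\text{and}\qquad [E_k]_{ii}\le M g_i^2\;t_{q_1}^2\cdots t_{q_k}^2 .$$

*Proof.* Eliminate with the same pivots on both sides. By (2) and (3), the relation $0\preceq E_m\preceq M\,C(\mathbf g)$ persists as $\mathbf g$ is updated. Since $t_i=0$, we have $C(\mathbf g)_{ii}=g_i^2$, and the step with pivot $q$ multiplies $g_i$ by $-t_q$. ∎

**The RBF kernel has a Cauchy majorant.** Fix an index $i$ and a number $\lambda>r$, and set
$$t_j=\frac{x_j-x_i}{\ell\sqrt\lambda},\qquad g_j=\sqrt s\;e^{-\lambda t_j^2/2}.$$
Then $t_i=0$, $t_j^2\le r/\lambda<1$, and $K_{jl}=g_jg_l\,e^{\lambda t_jt_l}$. Let $\mathbf v_m$ be the vector with entries $g_jt_j^m$, and let $M_\lambda=\max_{m\ge0}\lambda^m/m!$. The exponential and geometric series give
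$$0\preceq K=\sum_{m\ge0}\frac{\lambda^m}{m!}\,\mathbf v_m\mathbf v_m^\top\preceq M_\lambda\sum_{m\ge0}\mathbf v_m\mathbf v_m^\top=M_\lambda\,C(\mathbf g).$$
As $i$ was arbitrary, Observation 2 yields
$$E_k\succeq0\qquad\text{and}\qquad[E_k]_{ii}\le s\,M_\lambda\,(r/\lambda)^k\quad\text{for all } i \text{ and all }\lambda>r. \tag{4}$$

### 4.1 Preconditioning

Inequality (4) is the required exponential decay. The next two statements follow from it in a few lines, given in Appendices B.1 and A respectively.

**Lemma 1.** *Let $K$ be a univariate RBF kernel matrix. For every $b>0$, every $k\ge0$ and any pivots, $E_k\succeq0$ and*
$$\operatorname{Tr}(E_k)\le s\exp(re^b)\,n\,e^{-bk}.$$

**Theorem 1** (Convergence of CG with a pivoted Cholesky preconditioner). *Let $K\in\mathbb R^{n\times n}$ be a univariate RBF kernel matrix, and form $\widehat P_k$ with any pivots. Let $\mathbf u^*=\widehat K^{-1}\mathbf y$, and let $\mathbf u_p$ be the $p$th iterate of CG preconditioned by $\widehat P_k$. For any $b>0$, put $c=(\sigma^2/s)\exp(-re^b)$ and $\eta=c\,e^{bk}/n$. Then*
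$$\|\mathbf u^*-\mathbf u_p\|_{\widehat K}\le2\left(\frac1{1+\max\{4\eta,\,2\sqrt\eta\}}\right)^{p}\|\mathbf u^*-\mathbf u_0\|_{\widehat K}. \tag{5}$$

Theorem 1 of [4] has the denominator $1+\mathcal O(e^{kb}/n)$ in the main text and $1+\mathcal O(n^{-1/2}e^{kb/2})$ in the supplement, where $\mathcal O(\cdot)$ stands for a positive constant multiple. The two terms of the maximum in (5) give these two forms. The constant $c$ does not depend on $n$, $k$, $p$, $\mathbf y$, or the positions of the inputs within the interval. The proof in [4] treats $D=s=1$ with greedy pivots.

## 5 Flexibility of the comparison

We record two further uses of Observation 2. Neither is needed for Theorem 1, and both are proved in Appendix B.

**Factorial decay** results from letting $\lambda$ grow with $k$ in (4).

**Lemma 2.** *For a univariate RBF kernel matrix and any pivots, $[E_k]_{ii}\le s\,r^k/k!$ for all $i$ and $k$.*

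This is smaller than the bound of [10, Theorem 3.1] by a factor $2^{k+1}$. The weighted interpolation argument of [9] reaches $r^k/k!$ up to a factor $e^{\mathcal O(\sqrt k)}$. The elementary proof therefore loses nothing in the rate.

**Other stationary kernels** only require a different majorant. Gardner et al. leave kernels beyond the RBF to future work, and the next lemma covers one class of them.

**Lemma 3.** *Let $K_{jl}=\int_{\mathbb R}\cos\big(\omega(x_j-x_l)\big)f(\omega)\,d\omega$, where $0\le f(\omega)\le Fe^{-a|\omega|}$ for some $F,a>0$. For any pivots, $E_k\succeq0$ and*
$$[E_k]_{ii}\le\frac{\pi F}{a}\tanh^{2k}\left(\frac{\pi D}{2a}\right).$$
*Consequently (5) holds with $b=-2\log\tanh\big(\pi D/(2a)\big)>0$ and $c=a\sigma^2/(\pi F)$.*

Yarotsky [15, Theorem 1] proves under this decay hypothesis that the conditional variance tends to zero, without stating a rate. For the inverse quadratic kernel $1/(1+(x-x')^2/a^2)$ we have $f(\omega)=\frac a2e^{-a|\omega|}$. The interpolation estimate then gives $\binom{2k}{k}(D/a)^{2k}$, which diverges when $D>a/2$. Lemma 3 gives exponential decay for every $D$.

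## 6 Discussion

**What has been simplified.** Every route ends by passing from a residual bound to Observation 1. The routes differ in what the residual bound requires.

| Route | Ingredients of the residual bound |
|---|---|
| Eigenvalues [4] | Chebyshev expansion of the Gaussian; Bessel function estimates; eigenvalue perturbation; a theorem on greedy pivoting ([7] or [5]) |
| Fourier interpolation [15] | Variational form of the residual; Fourier transform of the Gaussian; Lagrange interpolation with the Hermite–Genocchi remainder; Gaussian moments; a factorial estimate |
| RKHS interpolation [9, 10] | The residual as a worst-case error; derivative bounds in the RKHS; Lagrange interpolation with remainder; a factorial estimate |
| Section 4 | Variational form of one elimination step; one polynomial identity; the exponential and geometric series |

The interpolation proofs are short once their ingredients are granted. Section 4 is short with its ingredients proved, and it involves no approximating function, derivative estimate or integral.

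**Multivariate inputs.** The argument is univariate, as is the theorem of [4]. In higher dimensions the residual need not decay for arbitrary pivots. If all pivots lie on one line, an input at distance $\rho$ from that line keeps a residual of at least $s(1-e^{-\rho^2/\ell^2})$. An extension would therefore have to use the pivoting rule.

---

# Supplementary Information

## A Convergence Analysis of Preconditioned CG

**Theorem 1 (Restated).** *For a univariate RBF kernel matrix, any pivots and any $b>0$, let $\eta=(\sigma^2/s)\exp(-re^b)\,e^{bk}/n$. Then CG preconditioned by $\widehat P_k$ satisfies*
$$\|\mathbf u^*-\mathbf u_p\|_{\widehat K}\le2\big(1+\max\{4\eta,2\sqrt\eta\}\big)^{-p}\,\|\mathbf u^*-\mathbf u_0\|_{\widehat K}.$$

*Proof.* By Lemma 1,
$$0\preceq E_k\preceq\operatorname{Tr}(E_k)\,I\preceq\eta^{-1}\sigma^2I\preceq\eta^{-1}\widehat P_k .$$
Adding $\widehat P_k$ gives $\widehat P_k\preceq\widehat K\preceq(1+\eta^{-1})\widehat P_k$, so the preconditioned system has $\kappa\le1+\eta^{-1}$. Hence $\sqrt\kappa\le1+\varepsilon$, where $\varepsilon=\min\{1/(2\eta),\,1/\sqrt\eta\}$, and
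$$\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le\frac{\varepsilon}{2+\varepsilon}=\frac1{1+\max\{4\eta,2\sqrt\eta\}}.$$
Observation 1 completes the proof. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma 1

Take $\lambda=re^b$ in (4), use $M_\lambda\le e^\lambda$, and sum over $i$. ∎

### B.2 Proof of Lemma 2

If $k\le r$, then $r^k/k!\ge1$, and the claim follows from $[E_k]_{ii}\le K_{ii}=s$. If $k>r$, take $\lambda=k$ in (4). Consecutive terms of the sequence $k^m/m!$ have ratio $k/(m+1)$, so $M_k=k^k/k!$. Thus
$$[E_k]_{ii}\le s\,\frac{k^k}{k!}\Big(\frac rk\Big)^k=s\,\frac{r^k}{k!}.\qquad∎$$

### B.3 Proof of Lemma 3

For each $\omega$, the matrix with entries
$$\cos\big(\omega(x_j-x_l)\big)=\cos\omega x_j\cos\omega x_l+\sin\omega x_j\sin\omega x_l$$
is positive semidefinite. Also $0\le f(\omega)\le F\operatorname{sech}(a\omega)$, because $\cosh z\le e^{|z|}$. We use the classical integral
$$\int_{\mathbb R}\cos(\omega\tau)\operatorname{sech}(a\omega)\,d\omega=\frac\pi a\operatorname{sech}\Big(\frac{\pi\tau}{2a}\Big).$$
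Fix $i$ and put $\theta_j=\pi(x_j-x_i)/(2a)$. Integrating over $\omega$ gives
$$0\preceq K\preceq\frac{\pi F}a\,\big[\operatorname{sech}(\theta_j-\theta_l)\big]_{j,l}.$$
By the addition formula for $\cosh$, the bracketed matrix is $C(\mathbf g)$ with $t_j=\tanh\theta_j$ and $g_j=\operatorname{sech}\theta_j$. Here $t_i=0$, $g_i=1$ and $|t_j|\le\tanh\big(\pi D/(2a)\big)$. Observation 2, whose proof does not use the form of $K$, gives $E_k\succeq0$ and the stated bound on $[E_k]_{ii}$.

With the stated $b$ and $c$, summing over $i$ gives $\operatorname{Tr}(E_k)\le\sigma^2/\eta$, where $\eta=c\,e^{bk}/n$. Appendix A uses only this inequality and $E_k\succeq0$, so (5) follows. ∎
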